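# The Reach of AutoHebb: Exact Learning Curves for Item-Local Hebbian Networks that Infer and Link Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

People and animals can assemble a ranking from adjacent comparisons (transitive inference, TI), and can join two rankings after seeing one new pair (list linking, TI-L). Levine, van Dijk and Kay showed that AutoHebb, a feedforward network with neuromodulated Hebbian plasticity, acquires both abilities. Their theory does not bound the training required, and leaves open whether linking needs two plastic layers.

We determine how far their algorithms can be improved among *item-local* networks, in which items not yet associated cause no cross-talk at plastic synapses. This class contains both of their reverse-engineered algorithms, and permits any width, control network and readout. For long lists of $N$ orthogonal items and randomly ordered trials, we prove that (i) with a fixed number $L$ of plastic layers, TI has a sharp threshold at an explicit constant times $N^{1+1/(2^L-1)}$ trials, and the optimal learning curve has a closed form; (ii) TI-L with $L+1$ plastic layers has the same curve; and (iii) the depth needed to learn in $O(N\log N)$ trials is $\log_2(\log N/\log\log N)+O(1)$. Explicit reward-gated networks, with a fixed readout of logarithmic depth, attain these bounds. With one plastic layer, item-local networks are exactly at chance on linking. Item-locality cannot be dropped: a network with one plastic layer and a constantly active unit links after $O(N\log N)$ trials.

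## 1 Introduction

Humans and animals learn the parts of a structure at different times, and later act on the whole. Monkeys trained on adjacent pairs of a ranking can order pairs they have never seen [2]. Both monkeys and humans can also merge two rankings after learning how their ends compare [3, 4]. A neural account of these abilities must explain how information from one trial comes to affect items that were absent from it.

Miconi and Kay [5] found such a mechanism in recurrent plastic networks. Levine, van Dijk and Kay [1] then obtained both abilities without recurrence, in an architecture called AutoHebb, and extracted two algorithms from it. The first uses one plastic layer and performs TI. They prove its convergence, without a rate. The second uses two plastic layers and performs TI-L. They prove that it links, provided that training has already produced suitable representations [1, Theorem B.5]. They also report that one plastic layer never sufficed for linking in their experiments, and note that they have no proof covering deep networks with rich controllers [1, Appendix B.2].

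These findings raise a quantitative question: given $L$ plastic layers and $n$ trials, what is the best accuracy that any choice of fixed weights and neuromodulation can reach? Earlier theory addresses other questions. Work on fixed representations describes the solution selected by norm minimization [6, 7]. Rydel [8] analyzes linking by gradient descent, with the old premises retrained alongside the link. Depth bounds for multi-step retrieval in transformers [9] and state-space models [10] depend on limited width or memory, which we leave unrestricted.

Here we answer the question asymptotically for item-local networks. This class abstracts the orthogonality idealization under which [1] derives its algorithms. We know of no earlier tight trade-off between trials and plastic depth for either task.

The proofs draw on three existing ideas. Associations can spread along a chain when retrieved activity is stored again, as in the temporal context model [11] and the TI-L mechanism of [1]. Identical local views force identical decisions, as in distributed computing [12]. Influence can be traced backward in time, as in graphical methods for particle systems [13]. Our contribution is to identify the exact region of influence of stacked Hebbian layers, compute its growth, and build a network that uses all of it.

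## 2 Item-local AutoHebb networks

### 2.1 Architecture

Items come from a finite pool $\mathcal X$ of pairwise orthogonal nonzero vectors $\mathbf x_a$. A trial with $a$ on the left and $b$ on the right has the concatenated input $\mathbf h_0=\mathbf x_{ab}$. As in [1], layer $i$ computes and then updates

$$
\mathbf h_i=g_i\big((\mathbf W_i+\mathbf A_i\odot\mathbf P_i)\mathbf h_{i-1}+\mathbf b_i\big),
\qquad
\mathbf P_i\leftarrow\lambda_i\mathbf P_i+m_i\mathbf h_i\mathbf h_{i-1}^\top .
$$

The plastic weights $\mathbf P_i$ start at zero, and all other weights are fixed. Layer $i$ is **plastic** if its mask $\mathbf A_i$ is nonzero. A plastic readout counts as a plastic layer.

We give the rest of the network more freedom than [1] does. The response may be any function of the current trial's activities. Each layer may have its own neuromodulator $m_i$, which may be any function of those activities, the trial number, and the feedback $\phi$ (1 if correct, 0 otherwise). Randomness independent of the episode is allowed, since we can condition on it.

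### 2.2 Item-locality

Let $D$ be the index of the top plastic layer. A network is **item-local** if, for $0\le i<D$ and $S\subseteq\mathcal X$, there are sets $V_i(S)$ of activity vectors that increase with $S$ and satisfy three conditions. Informally, $V_i(S)$ holds the activity that concerns only items in $S$.

- **(L1) Inputs.** $\mathbf x_{ab}\in V_0(\{a,b\})$.
- **(L2) No new items.** Let $1\le i<D$ and $\mathbf u\in V_{i-1}(S)$. Let $\mathbf Q$ be a linear combination, possibly zero, of matrices $\mathbf v\mathbf w^\top$ with $\mathbf v\in V_i(S)$. Then $g_i((\mathbf W_i+\mathbf A_i\odot\mathbf Q)\mathbf u+\mathbf b_i)\in V_i(S)$.
- **(L3) No cross-talk.** Let $1\le i\le D$, $\mathbf u\in V_{i-1}(S)$ and $\mathbf w\in V_{i-1}(S')$, with $S\cap S'=\emptyset$. Then $\mathbf A_i(\mathbf w\odot\mathbf u)=0$.

For a constant nonzero mask, (L3) says that $\mathbf u\perp\mathbf w$. Nothing is assumed about $\mathbf W_D$, $\mathbf b_D$, $g_D$, later layers, or the control network. Three families satisfy the definition.

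**Linear networks.** Use constant masks, and make the layers below $D$ linear and unbiased. For these layers let $\mathbf W_1=[\mathbf U,\,-\mathbf U]$, where $\mathbf U$ and the subsequent $\mathbf W_i$ preserve orthogonality. Take $V_0(S)$ to be the span of $(\mathbf x_a,0)$ and $(0,\mathbf x_a)$ for $a\in S$, and set $V_i(S)=\mathbf W_iV_{i-1}(S)$. Algorithms 2 and 3 of [1] are of this form, with one and two plastic layers respectively. They use one-hot items, $\mathbf U=\mathbf I$, and the initial ranks as fixed readout weights.

**Networks with item-specific units.** Use one-hot items, and assign each unit below layer $D$ to one item. In those layers, let fixed weights join only units of the same item, omit biases, and require $g_i(0)=0$. The masks are arbitrary. Take $V_i(S)$ to be the vectors supported on the units of $S$.

**Random tanh networks of infinite width.** With constant masks, our definitions and proofs apply in Hilbert spaces. Let layer $i$ be an $L^2$ space of random variables, with no bias. Let $(\mathbf W_i\mathbf u)_{\mathbf u}$ be a centered Gaussian family with covariance proportional to $\langle\mathbf u,\mathbf u'\rangle$. Define $V_0(S)$ as in the linear case, and let $V_i(S)$ consist of the odd square-integrable functions of $(\mathbf W_i\mathbf u)_{\mathbf u\in V_{i-1}(S)}$. This linear space is closed under tanh, which gives (L2). By induction, disjoint item sets give independent variables of mean zero, which gives (L3).

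## 3 Tasks

### 3.1 Transitive inference (TI)

Assume $|\mathcal X|\ge2N$. A list consists of $N$ distinct, uniformly random items at positions $1,\dots,N$, with position 1 highest. Its adjacent pairs are its **premises**. Each of $n$ training trials independently shows a uniformly random premise in a uniformly random left-right order. The correct response is the higher item, or **winner**.

The weights are then frozen. As in [1], a **critical pair** is a non-adjacent pair containing neither end item. **Accuracy** is the probability of a correct response to a uniformly random ordered critical pair, called the query.

### 3.2 List linking (TI-L)

Two disjoint random lists of length $N$ are trained in turn, for $n$ trials each. A fair coin decides which list is higher. The bottom item of that list and the top item of the other form the **linking pair**. This pair is shown any fixed number of times, in a fixed pattern that includes both left-right orders. A critical pair now consists of one non-end item from each list.

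The coin prevents a network from reading the answer off the order in which the lists were trained. It makes no difference for the algorithms of [1] (see the remark after Proposition A.2).

## 4 Results

### 4.1 Optimal learning curves

Define $\kappa_1=1$ and $\kappa_\ell=2\kappa_{\ell-1}^2/(2^\ell-1)$. With $z_+=\max(z,0)$, set

$$
n_L=N\left(\frac{N}{4\kappa_L}\right)^{1/(2^L-1)},
\qquad
F_L(\gamma)=1-\frac12\Big(1-\gamma^{2^L-1}\Big)_+^2 .
$$

**Theorem 4.1.** *Fix $L\ge1$ and $\gamma>0$, and let $N\to\infty$ with $n/n_L\to\gamma$.*

1. *Every item-local network with $L$ plastic layers has TI accuracy at most $F_L(\gamma)+o(1)$. Every item-local network with $L+1$ plastic layers has TI-L accuracy at most $F_L(\gamma)+o(1)$. The error terms are uniform over networks.*
2. *There are item-local networks $\mathcal N_1,\mathcal N_2,\dots$, depending only on the pool, where $\mathcal N_L$ has $L$ plastic layers. The network $\mathcal N_L$ attains the TI bound and $\mathcal N_{L+1}$ attains the TI-L bound. If $\gamma>1$, then with probability $1-o(1)$ they answer every critical pair correctly.*

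*The networks $\mathcal N_L$ have tanh units, no decay, the single neuromodulator $m=\phi$, width polynomial in $|\mathcal X|$, and $O(\log|\mathcal X|)$ fixed layers.*

Thus linking costs exactly one plastic layer, at every point on the curve.

**Table 1: Trials per list at which the best item-local network reaches accuracy $1-o(1)$.**

| Plastic layers | TI | TI-L |
|---|---|---|
| 1 | $N^2/4$ | never |
| 2 | $(3/8)^{1/3}N^{4/3}$ | $N^2/4$ |
| 3 | $(63/32)^{1/7}N^{8/7}$ | $(3/8)^{1/3}N^{4/3}$ |

In particular, Algorithm 3 of [1] needs at least $(1/4-o(1))N^2$ trials per list to link with accuracy $1-o(1)$. Changing its learning rates, replacing its control network, or repeating the linking pair cannot lower this number.

**Origin of the exponent.** Informally, suppose that after $T$ presentations per premise, an item evokes at one layer all items within distance $R$. Each trial then gives the next layer a memory indexed by an interval of length about $2R$. Chains of overlapping memories advance at speed about $\int_0^{2R}u\,du=2R^2$. The resulting radii are $T$, $2T^3/3$, $8T^7/63$, and so on. Two items can be ordered if their regions touch, or if either region reaches an end of the list. This covers all pairs once the radius is $N/4$.

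### 4.2 Depth and length generalization

The order of magnitude is uniform in the depth.

**Theorem 4.2.** *For all sufficiently large $N$ and every $L\ge1$, the least $n$ at which an item-local network with $L$ plastic layers can reach TI accuracy $3/4$ is*

$$
\Theta\big(N\log N+N^{1+1/(2^L-1)}\big),
$$

*with absolute constants. The same holds for TI-L with $L+1$ plastic layers.*

Seeing every premise already takes order $N\log N$ trials. Item-local networks learn within that budget exactly when $N^{1/(2^L-1)}=O(\log N)$. The least such depth is $\log_2(\log N/\log\log N)+O(1)$.

Length generalization is tested in [1, Appendix C.1] with a different schedule. All $2(N-1)$ ordered premises are shown once in random order, followed by $N-1$ random trials. These trials determine the ranking, yet an item-local network of fixed plastic depth cannot learn long lists from them.

**Corollary 4.3.** *There is an absolute constant $M$ such that, under this schedule, every item-local network with $L$ plastic layers has TI accuracy $1/2+o(1)$ whenever $(M\log N)^{2^L-1}=o(N)$.*

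### 4.3 Linking with one plastic layer

The question left open in [1, Appendix B.2] has opposite answers with and without item-locality.

**Theorem 4.4.** *Let $N\ge3$.*

1. *Every item-local network with one plastic layer has TI-L accuracy exactly $1/2$, for every $n$.*
2. *There is a network with one plastic layer, not item-local, that answers every critical TI-L pair correctly with probability at least $1-2/N$ whenever $n\ge4(N-1)\log N$. All its plastic synapses leave one constantly active unit.*

## 5 Discussion

In an item-local network, width, fixed depth and elaborate neuromodulation cannot substitute for plastic layers. The control network sees only what the main network has retrieved, so it cannot extend the range of retrieval. On these tasks, plain reward is an asymptotically optimal neuromodulator when the readout is sufficiently powerful.

The theory also makes a behavioral prediction. Partway through training on a long list, an optimal item-local learner orders nearby interior items correctly, while remaining at chance on distant ones. Such a reversal of the symbolic distance effect has been associated with step-by-step reasoning over premises given in context [14]. Here it arises from limited retrieval, even with an error-free readout.

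Several limits should be kept in view. The learning curves are asymptotic, and do not predict accuracy on the eight-item benchmarks of [1]. The meta-trained networks of [1] have biases and only approximately orthogonal items, so they need not be item-local. Theorem 4.4 shows that this can matter, and suggests checking whether those networks store information through activity shared by all items. Finally, our optimal readout performs an explicit graph computation. We do not claim that meta-learning finds it, or that a linear readout attains the same curve.

## A The range of retrieval in item-local networks

**Notation.** Within a list we identify items with positions, and write $B(x,r)=\{y\in\{1,\dots,N\}:|y-x|\le r\}$. Let $e_s$ be the set of two items shown on trial $s$.

We define the **cone** $C_\ell^t(S)$ of an item set $S$, at level $\ell$ after $t$ trials. Set $C_0^t(S)=S$. For $\ell\ge1$, the level-$\ell$ **key** of trial $s$ is

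$$
K_\ell(s)=C_{\ell-1}^{s-1}(e_s).
$$

Start with $J=C_{\ell-1}^t(S)$ and scan $s=t,t-1,\dots,1$. Whenever $K_\ell(s)$ meets $J$, **collect** trial $s$ and replace $J$ by $J\cup K_\ell(s)$. The final set is $C_\ell^t(S)$.

Equivalently, a trial is collected when a chain of overlapping keys, at decreasing times, joins the starting set to it. Cones depend only on the sequence of pairs, and have the following properties.

- **(C1)** Cones grow with $S$, with $\ell$, and when trials are inserted. Also $C_\ell^t(S)=\bigcup_{x\in S}C_\ell^t(x)$.
- **(C2)** If $s\le t$ and $K_\ell(s)$ meets $C_{\ell-1}^t(S)$, then $C_\ell^{s-1}(e_s)\subseteq C_\ell^t(S)$.
- **(C3)** $C_\ell^s(e_s)=C_\ell^{s-1}(e_s)$.

Property (C1) follows from the chain description by induction on $\ell$, and (C2) follows by concatenating chains. For (C3), induction on $\ell$ shows that the scan starts from $K_\ell(s)$, so its first step changes nothing.

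### A.1 Trials that can affect a response

To **silence** a trial is to set all its neuromodulators to zero. A silenced trial leaves no record of its items or feedback.

**Lemma A.1.** *Let an item-local network with $L$ plastic layers receive $t$ trials and then a query $q$. Its response is unchanged if we silence any set of trials not collected in the scan for $C_L^t(q)$.*

*Proof.* Regard the query as trial $t+1$. We first show that, in both the original and the silenced run,

$$
\mathbf h_i(s)\in V_i\big(C_\ell^{s-1}(e_s)\big)\qquad(i<D),\tag{1}
$$

where $\ell$ counts the plastic layers among $1,\dots,i$. We induct on $s$ and then on $i$. The input is covered by (L1), and a fixed layer by (L2) with $\mathbf Q=0$.

Suppose layer $i\le D$ is the $\ell$th plastic layer. Its plastic weights on trial $s$ are a linear combination of $\mathbf h_i(s')\mathbf h_{i-1}(s')^\top$ over $s'<s$. We have the identity

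$$
(\mathbf A_i\odot\mathbf v\mathbf w^\top)\mathbf u=\mathbf v\odot\mathbf A_i(\mathbf w\odot\mathbf u).
$$

By (L3) and the induction hypothesis, trial $s'$ therefore contributes nothing unless $K_\ell(s')$ meets $K_\ell(s)$. If $i<D$, then (C2) places each contributing $\mathbf h_i(s')$ in $V_i(C_\ell^{s-1}(e_s))$. Now (L2) gives (1).

Since $K_\ell(s)\subseteq K_L(s)$, any trial that contributes at any layer to the query or to a collected trial is itself collected. By induction on time, the two runs have the same activities, responses, feedback and neuromodulators on every collected trial. They therefore agree on the query. ∎

Call a training schedule **exchangeable** if it is independent of the items, and its law is unchanged by permuting the $N-1$ premise indices while keeping the winner's side on each trial. The schedules of Sections 3.1 and 4.2 are exchangeable.

**Proposition A.2.** *Let $L,r\ge0$ be integers. Suppose that an exchangeable schedule satisfies $C_L^n(x)\subseteq B(x,r)$ for all $x$, except with probability $p$. Then, for item-local networks:*

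1. *In TI with $L\ge1$ plastic layers, let $r<x$ and $x+2r+2\le y\le N-r$. The accuracy on $\{x,y\}$, averaged over its two orders, is within $p$ of $1/2$.*
2. *In TI-L with $L+1$ plastic layers, take one position from each list, both in $[2r+2,\,N-2r-1]$. The accuracy on this pair is within $p$ of $1/2$.*

*If $r/N\to\rho$ and $p\to0$, both overall accuracies are at most $1-\frac12(1-4\rho)_+^2+o(1)$.*

*Proof.* (1) The windows $[x-r,x+r]$ and $[y-r,y+r]$ lie in the list, and no premise meets both. Let $Y$ be the set of their items. Form a second episode by exchanging the items of the two windows by translation, and exchanging the premise indices inside the windows in the same way. This operation preserves the law of the episode.

The trials with both items in $Y$ have the same times, inputs and correct answers in the two episodes. Let $a,b$ be the items originally at $x,y$. With probability at least $1-2p$, the cone condition holds in both episodes. Every trial collected for the query $(a,b)$ then has both items in $Y$. Silencing all other trials makes the two runs identical, so Lemma A.1 gives the same response in both.

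The query occupies positions $(x,y)$ in one episode and $(y,x)$ in the other. Exactly one of the two responses is therefore correct. The two success probabilities sum to within $2p$ of 1.

(2) With probability at least $1-2p$, the cone condition holds for both lists. Fix the items and such training sequences. For either possible linking pair $e$, the cones $C_L^{2n}(e)$ and $C_L^{2n}(q)$ are disjoint.

By (C3), every linking trial has level-$\ell$ key $C_{\ell-1}^{2n}(e)$. By induction on $\ell\le L+1$, the query's level-$\ell$ scan starts from $C_{\ell-1}^{2n}(q)$, collects no linking trial, and returns $C_\ell^{2n}(q)$. Lemma A.1 lets us silence all linking trials. The response is then independent of the coin, and is correct with probability $1/2$.

In each task, the pairs described make up a fraction $(1-4\rho)_+^2+o(1)$ of the critical pairs. ∎

**Remark.** Suppose there is no decay and the neuromodulators ignore the trial number, as in the algorithms of [1]. By the proof of Lemma A.1, neither list's training contributes to the other's. The weights before linking then do not depend on which list was trained first. The overall accuracy is therefore the same for both outcomes of the coin.

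### A.2 Growth of the cones

Set $R_0=0$ and $R_\ell(T)=\kappa_\ell T^{2^\ell-1}$. Thus $R_1'=1$, and $R_\ell'=2R_{\ell-1}^2$ for $\ell\ge2$.

**Proposition A.3.** *For each $\epsilon\in(0,1/2]$ there is $M_\epsilon$ such that the following holds for large $N$. Under independent uniform training trials, with probability at least $1-1/N$,*

$$
B\big(x,R_\ell((1-\epsilon)T)\big)\subseteq C_\ell^t(x)\subseteq B\big(x,R_\ell((1+\epsilon)T)\big)
$$

*simultaneously for all $x$, all $\ell\ge1$, and all $t$ with $T:=t/(N-1)\ge M_\epsilon\log N$.*

*Proof.* We compare each scan with a process whose keys have deterministic radii. We then prove the two inclusions by induction on $\ell$.

Take a small $\delta>0$, and put

$$
z=7\log N,\qquad \tau=\frac{6z}{\delta^2},\qquad
\alpha^+=\frac{(1+\delta)^2}{1-\delta},\qquad
\alpha^-=\frac{(1-\delta)^3}{1+\delta}.
$$

Let $\nu(r)=(r+1)(2r+1)$. For $u\ge\tau$, Lemma D.1 gives

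$$
(1-\delta)R_\ell'(u)\le\nu(\lfloor R_{\ell-1}(u)\rfloor)\le(1+\delta)R_\ell'(u),\tag{2}
$$

$$
\Lambda_\ell(u):=\frac{(2R_{\ell-1}(u)+1)z}{\delta}\le\frac\delta2R_\ell(u).\tag{3}
$$

*Comparison process.* Write $e_s=\{j_s,j_s+1\}$. Given integer radii $r_s$, move a front $f$ through the times $s=t,\dots,1$ by the rule

$$
f\leftarrow\min(N,\,j_s+1+r_s)\quad\text{whenever }|j_s-f|\le r_s .\tag{4}
$$

Let $I_s=[j_s-r_s,\,j_s+1+r_s]\cap[1,N]$. If every key is contained in its $I_s$, the scan preserves the relation $\max J\le f$. If every key contains its $I_s$, the scan preserves the relation $[x,f]\subseteq J$. The left end is treated symmetrically.

For each $x$, each $\ell\le N$ and each $t\le N^3$, we use two choices of radii and two directions. The radii and starting points are deterministic. A union bound shows that the estimates of Lemma D.2 hold for all these fronts, except with probability $8N^5e^{-z}\le1/N$. On that event the remaining argument is deterministic, so no independence between levels is needed.

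*Upper inclusion.* Let $u_t=\tau+\alpha^+t/(N-1)$. We claim that $C_\ell^t(x)\subseteq B(x,R_\ell(u_t))$. This is clear for $\ell=0$.

For the inductive step, use $r_s=\lfloor R_{\ell-1}(u_{s-1})\rfloor$, and start the front at $\min(N,x+\lfloor R_{\ell-1}(u_t)\rfloor)$. Since $R_\ell'$ is nondecreasing, (2) and a left Riemann sum give

$$
\mu:=\frac1{N-1}\sum_{s\le t}\nu(r_s)\le\frac{1+\delta}{\alpha^+}R_\ell(u_t).
$$

By Lemma D.2, the front finishes at a distance from $x$ of at most

$$
R_{\ell-1}(u_t)+(1+\delta)\mu+\Lambda_\ell(u_t)
\le(1-\delta)R_\ell(u_t)+2\Lambda_\ell(u_t)\le R_\ell(u_t).
$$

*Lower inclusion.* Let $w_t=\alpha^-t/(N-1)$. Set $\tau_1=\tau$ and $\tau_\ell=\tau_{\ell-1}\delta^{-1/(2^\ell-1)}$. Since $\sum_{\ell\ge2}(2^\ell-1)^{-1}<1$, every $\tau_\ell$ is at most $\tau/\delta$. We claim that $C_\ell^t(x)\supseteq B(x,R_\ell(w_t))$ whenever $w_t\ge\tau_\ell$.

For $\ell=1$, use $r_s=0$, so that $\mu=R_1(w_t)/\alpha^-$. For $\ell\ge2$, use $r_s=\lfloor R_{\ell-1}(w_s)\rfloor$ when $w_s\ge\tau_{\ell-1}$, and $r_s=0$ otherwise. By (C3) and induction, each key contains its $I_s$. A right Riemann sum and (2) give

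$$
\mu\ge\frac{1-\delta}{\alpha^-}\big(R_\ell(w_t)-R_\ell(\tau_{\ell-1})\big)
\ge\frac{(1-\delta)^2}{\alpha^-}R_\ell(w_t).
$$

In both cases the scan starts from a set containing $B(x,r_t)$, so we may start the front at $\min(N,x+r_t)$. By Lemma D.2, it either reaches $N$ or advances by at least

$$
(1-\delta)\mu-\Lambda_\ell(w_t)\ge(1+\delta)R_\ell(w_t)-\tfrac\delta2R_\ell(w_t)\ge R_\ell(w_t).
$$

Now choose $\delta$ small and $M_\epsilon$ large in terms of $\epsilon$. Then $T\ge M_\epsilon\log N$ implies $u_t\le(1+\epsilon)T$ and $w_t\ge\max\{(1-\epsilon)T,\tau/\delta\}$. This proves the statement for $\ell\le N$ and $t\le N^3$.

At $\ell=N$ or $t=N^3$, both balls are already the whole list, by Lemma D.1. Larger values follow by monotonicity. ∎

## B An optimal learning algorithm

We now construct $\mathcal N_L$. In TI-L, the linking pair also counts as a premise.

**Main network.** Let the input be $(a,b)$. All units use tanh.

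1. A fixed first layer has one **address unit** for each item $c$, with activity $\tanh(\mathbb 1[a=c]+\mathbb 1[b=c])$. These indicators are linear in the input, by orthogonality.
2. Each of the first $L-1$ plastic layers has one address unit per item. It computes $\tanh((2\mathbf I+8\mathbf P)\mathbf h)$ from the preceding address activities $\mathbf h$.
3. The last plastic layer has one **pair unit** for each unordered pair of items. The two signs of its activity denote the two possible winners. These units receive plastic input $8\mathbf P\mathbf h$ from the preceding address units. Unit $\{a,b\}$ also receives a fixed input of magnitude 1, with the sign meaning "$a$ wins". The other pair units receive fixed input zero.

A bypass of non-plastic units carries the ordered pair through all layers and supplies this last fixed input. It can be built exactly, because for $\alpha,\beta\in\{0,1\}$,

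$$
\tanh\alpha+\tanh\beta-\tanh(\alpha+\beta)=(2\tanh1-\tanh2)\,\alpha\beta .
$$

A pair is **recalled** if its unit's activity has magnitude at least $\tanh2$. View each recalled pair as an arc from the indicated winner to the loser. The **score** of an item is the number of items it reaches along recalled arcs, minus the number that reach it. The readout uses the first of these rules that applies.

- **(R1)** If a directed path joins $a$ and $b$, choose the item at its start.
- **(R2)** If $a$ has no outgoing arc and $b$ has no incoming arc, choose $a$.
- **(R3)** Choose the item with the larger score, taking $a$ in a tie.

By Lemma B.1 below, pair activities never have magnitude strictly between $\tanh1$ and $\tanh2$. Thresholding, repeated Boolean matrix squaring and counting therefore give a threshold circuit for the readout, with positive margins. It has polynomial size and depth $O(\log|\mathcal X|)$. Tanh units of sufficiently high gain reproduce its decisions.

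The network is item-local. Take $V_0(S)=\{\mathbf x_{ab}:a,b\in S\}$, and let $V_i(S)$ consist of the vectors whose address coordinates vanish outside $S$. An address unit outside $S$ receives no input in (L2). Condition (L3) holds because all plastic synapses leave address units.

**Control network.** Every plastic layer uses $m=\phi$ and $\lambda=1$. Only rewarded trials are stored.

**Plastic weight updates.** The next lemma shows that the network stores only true premises, and retrieves all that its rewarded trials allow.

**Lemma B.1.** *The network $\mathcal N_L$ has the following properties.*

1. *Every pair unit either receives no plastic input, or represents a premise and receives plastic input of magnitude greater than 3 with the true sign.*
2. *A premise is rewarded the first time it appears with its winner on the left, and on every later appearance.*
3. *The pairs recalled on a query $q$ are exactly those shown on the trials collected for $C_L(q)$, when cones are computed from the rewarded trials alone.*

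*Proof.* We have $2\tanh1>1$ and $8\tanh^31>3$. By induction, every address activity is zero or at least $\tanh1$. The addresses of the two displayed items are always active.

We prove (1) by induction on time, together with this statement: on a rewarded trial, every active pair unit represents a premise, has the true sign, and has magnitude at least $\tanh1$. If this held on earlier trials, then every nonzero contribution to a pair unit has the true sign and magnitude at least $8\tanh^31$. This gives (1). Thus a unit is recalled exactly when it receives plastic input, and it then has the true sign.

Consider a trial showing the premise $(a,b)$. If the premise is recalled, (R1) answers correctly and all active pair units are true. Otherwise no recalled path joins $a$ and $b$, and there are two cases.

- If $a$ is the winner, the only possible arc out of $a$ or into $b$ is absent. Rule (R2) chooses $a$. The trial is rewarded, and the fixed input gives unit $\{a,b\}$ the true sign.
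- If $b$ is the winner, then $a$ has no incoming arc and $b$ has no outgoing arc. Hence $\mathrm{score}(a)\ge0\ge\mathrm{score}(b)$, and the network chooses $a$. Nothing is stored.

This completes the induction. A premise that has been rewarded is recalled whenever the address of either of its items is active in the last address layer. This proves (2).

For (3), note that contributions never cancel. The addresses active at a plastic layer are those active one layer below, together with those active at this layer on earlier rewarded trials whose presynaptic addresses overlap the current ones. Unrolling this recursion gives the chain description of the cones.

Likewise, a pair is recalled exactly when it was shown or recalled on an earlier rewarded trial whose level-$L$ key meets the current one. Unrolling gives the collected trials. ∎

**Learning.** Put $n_0=\lceil4(N-1)\log N\rceil$. A given ordered premise is absent from the first $n_0$ trials with probability at most $N^{-2}$. So, except with probability $1/N$ per list, every premise is rewarded by then, and all later training trials are rewarded.

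Assume this event, and write $\widetilde C$ for the cones computed from those later training trials alone. Then:

- **(a)** Every recalled premise has both items in $C_L(q)$, computed from the whole episode.
- **(b)** Every within-list premise with an item in $\widetilde C_L(q)$ is recalled.
- **(c)** In TI-L, the linking pair $e$ is recalled if $\widetilde C_{L-1}(e)$ meets $\widetilde C_{L-1}(q)$.

Statement (a) follows from Lemma B.1 and (C1). For (b), the item lies in the starting set of the query's scan over rewarded trials, or in the key of a collected trial later than its list's first $n_0$. That scan then also collects the early rewarded trial of the premise, whose key contains the same item. For (c), some linking trial is rewarded, and its key contains $\widetilde C_{L-1}(e)$.

## C Proofs of the main results

*Proof of Theorem 4.1.* Put $\rho=\gamma^{2^L-1}/4$. Then $R_L(n/(N-1))=(\rho+o(1))N$ and $n_0=o(n)$. Apply Proposition A.3 to all training trials and to the last $n-n_0$, with $\epsilon$ tending to zero slowly. This gives integers $r^-\le r^+$, both equal to $(\rho+o(1))N$, such that with probability $1-o(1)$,

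$$
B(x,r^-)\subseteq\widetilde C_L(x)\subseteq C_L^n(x)\subseteq B(x,r^+)\quad\text{for all }x.\tag{5}
$$

Part 1 follows from Proposition A.2. For part 2, assume (5) and the event preceding (a)–(c). By (b), rule (R2) never applies to a critical pair.

*TI with $\mathcal N_L$.* Let $x<y$ be a critical pair. If a recalled path joins them, the answer is correct. By (b), this happens whenever $y-x\le2r^-$. If no such path exists, then (a) and (b) give

$$
\mathrm{score}(x)\ge r^--\min(x-1,r^+),\qquad
\mathrm{score}(y)\le\min(N-y,r^+)-r^- .
$$

An error therefore requires both

$$
y-x>2r^-\qquad\text{and}\qquad\min(x-1,\,N-y)\ge2r^--r^+ .\tag{6}
$$

If $\rho>1/4$, no pair satisfies (6) for large $N$. In general, the pairs satisfying (6) differ by $o(N^2)$ from those of Proposition A.2(1) with $r=r^+$. On those pairs the accuracy is $1/2+o(1)$, because $\mathcal N_L$ is item-local. The overall accuracy is $1-\frac12(1-4\rho)_+^2+o(1)=F_L(\gamma)+o(1)$.

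*TI-L with $\mathcal N_{L+1}$.* Lemma D.1 gives $R_{L+1}(T)\ge TR_L(T)$. By Proposition A.3, with probability $1-o(1)$ each $\widetilde C_{L+1}(x)$ is its whole list. All within-list premises are then recalled.

Let $x$ be the query's position in the higher list, and $y$ its position in the lower list. If $N-x\le2r^-$ or $y-1\le2r^-$, then (c) recalls the link and the answer is correct. If the link is not recalled, the scores are $N+1-2x$ and $N+1-2y$, so the answer is still correct when $x<y$. An error therefore requires

$$
2r^-+1<y\le x<N-2r^- .
$$

These pairs make up a fraction $\frac12(1-4\rho)_+^2+o(1)$ of the critical pairs. For $\rho>1/4$ and large $N$, there are none. ∎

*Proof of Theorem 4.2.* Write $k=2^L-1$ and $M=M_{1/2}$. All error terms below are uniform in $L$.

For the upper bound, take $n=n_0+\lceil(N-1)(4N^{1/k}+M\log N)\rceil$. Lemma D.1 gives $R_L(2N^{1/k})\ge N$. By Proposition A.3, with probability $1-o(1)$ every $\widetilde C_L(x)$ is its whole list. By (b) and (c), $\mathcal N_L$ then recalls every premise in TI, and $\mathcal N_{L+1}$ does so in TI-L.

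For the lower bound, first suppose $n\le\frac12(N-1)\log N$. Each premise is never shown with probability at least $N^{-0.6}$, and these events are pairwise negatively correlated. Divide the premises into consecutive blocks of size $\lceil N^{0.9}\rceil$, with one remainder. By Chebyshev's inequality, a given full block has no missing premise with probability at most $N^{-0.3}$.

There are at most $N^{0.1}$ full blocks, so with probability $1-o(1)$ each has a missing premise. No cone crosses a missing premise. All cones therefore have radius $o(N)$, and Proposition A.2 bounds both accuracies by $1/2+o(1)$.

Next put $T=N^{1/k}/30$. If $T<2M\log N$, the preceding bound already has the required order. Otherwise apply Proposition A.3 at $t=\lfloor(N-1)T\rfloor$. With probability $1-o(1)$, for every $n\le t$ the level-$L$ cones have radius at most $(3T/2)^k\le N/20$. Proposition A.2 bounds both accuracies by $0.68+o(1)<3/4$. ∎

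*Proof of Corollary 4.3.* In an infinite sequence of independent trials, the first appearances of the $2(N-1)$ ordered premises come in uniformly random order. They all occur by time $n_0$, except with probability $2/N$. After appending $N-1$ independent trials, the schedule of Section 4.2 is thus, with probability $1-o(1)$, a subsequence of $O(N\log N)$ independent trials.

By (C1), Proposition A.3 and Lemma D.1, its level-$L$ cones have radius at most $(M\log N)^{2^L-1}=o(N)$, with probability $1-o(1)$ and for an absolute constant $M$. Proposition A.2(1) then covers all but a vanishing fraction of the critical pairs. ∎

*Proof of Theorem 4.4.* Part 1 is Proposition A.2(2) with $L=r=p=0$.

For part 2, replace the address units of $\mathcal N_1$ by one unit of constant activity $\tanh1$. The proofs of Lemma B.1(1) and (2) are unchanged, and a premise that has been rewarded is now recalled on every later input. Except with probability $2/N$, all premises of both lists are rewarded during training. The linking pair is also rewarded, so (R1) answers every query correctly. By part 1, this network is not item-local. ∎

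## D Supplementary mathematical statements

**Lemma D.1.** *For $\ell\ge1$ and $u\ge2$,*

$$
2^{\ell-1}u\le2^\ell(u/2)^{2^\ell-1}\le R_\ell(u)\le u^{2^\ell-1},
$$

$$
R_\ell(u)\ge uR_{\ell-1}(u),\qquad 2R_{\ell-1}(u)+1\le3R_\ell(u)/u .
$$

*If also $u\ge2/\delta$ with $0<\delta\le1$, then (2) holds.*

*Proof.* The recursion gives $\kappa_\ell\le1$. We claim that $\kappa_\ell\ge2^{\ell}2^{-(2^\ell-1)}$. This is an equality for $\ell=1$, and the inductive step follows from $\kappa_\ell\ge2^{1-\ell}\kappa_{\ell-1}^2$. The first line follows.

The remaining statements are immediate for $\ell=1$. For $\ell\ge2$, put $R=R_{\ell-1}(u)$, so that $R\ge\max(2^{\ell-1},u)$. Then $R_\ell(u)=2uR^2/(2^\ell-1)\ge uR$, which gives the second line. Finally, $R_\ell'(u)=2R^2$ and

$$
2R^2-R\le\nu(\lfloor R\rfloor)\le2R^2+4R .
$$

This gives (2) when $R\ge2/\delta$. ∎

**Lemma D.2.** *Let $j_1,\dots,j_t$ be independent and uniform on $\{1,\dots,N-1\}$. Let $0\le r_1\le\dots\le r_t$ be deterministic integers, and let $\bar r\ge r_t$. Run (4) from a deterministic $f_0\in\{1,\dots,N\}$, and let $\Delta$ be the total advance. For $0<\delta\le1$ and $z>0$, put*

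$$
\mu=\frac1{N-1}\sum_s\nu(r_s),\qquad\Lambda=\frac{(2\bar r+1)z}{\delta}.
$$

*Then $\Pr[\Delta>(1+\delta)\mu+\Lambda]\le e^{-z}$. If $f_0\ge\min(N,r_t+1)$, then also*

$$
\Pr\big[f_0+\Delta<N\text{ and }\Delta<(1-\delta)\mu-\Lambda\big]\le e^{-z}.
$$

*Proof.* Put $\theta=\delta/(2\bar r+1)$. For $0\le y\le\delta$ we have $e^y\le1+(1+\delta)y$ and $e^{-y}\le1-(1-\delta)y$. At each step, $j_s$ is independent of the current front.

Before truncation at $N$, the jump at step $s$ takes each value $1,\dots,2r_s+1$ with probability at most $1/(N-1)$, and is otherwise zero. These values sum to $\nu(r_s)$. Hence $\mathbb E e^{\theta\Delta}\le e^{(1+\delta)\theta\mu}$. Since $\theta\Lambda=z$, Markov's inequality gives the first bound.

For the second, follow $Z=e^{-\theta(f-f_0)}\mathbb 1[f<N]$ through the scan. While $f<N$ we have $f\ge r_s+1$, and there are two cases.

- If $f\le N-1-r_s$, each of the $2r_s+1$ jumps has probability exactly $1/(N-1)$.
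- If $f\ge N-r_s$, each of the $r_s+1$ indices in $[N-1-r_s,\,N-1]$ sends $f$ to $N$ and $Z$ to zero. Moreover $r_s+1\ge\theta\nu(r_s)$.

In both cases, the step multiplies the conditional expectation of $Z$ by at most $1-(1-\delta)\theta\nu(r_s)/(N-1)$. The final value therefore satisfies $\mathbb EZ\le e^{-(1-\delta)\theta\mu}$, and Markov's inequality gives the second bound. ∎
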